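# A Tight Prophet Inequality for Scheduling Identical Fast Generators in Microgrids with Independent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A microgrid must decide when to start and stop its generators before it knows future demand, wind and prices. For identical fast-responding generators and adversarial inputs, the CHASE algorithm of Lu, Tu, Chau, Chen and Lin is 3-competitive, and randomization gives ratio 2. We determine how far the guarantee improves when the inputs are independent across time slots and have known, possibly different, distributions. The worst-case ratio of the best expected online cost to the expected offline optimal cost is exactly $1/(1-\rho)=1.642\ldots$, where

$$\rho=\max_{0\le s\le1}\frac{1-e^{-s}+e^{-\gamma}\left(1-\tfrac12(1+s)^2e^{-s}\right)}{1+s}=0.3910\ldots$$

and $\gamma$ is Euler's constant. This is strictly above the ski-rental constant $e/(e-1)$. More generally, among systems whose incremental generation cost is a fraction $\alpha_o$ of the highest external energy price, the worst-case ratio is exactly $1/(1-\rho(1-\alpha_o))$. A deterministic algorithm attains it for any number of generators, with co-generation. The matching lower bound needs only one generator and a constant price. It holds for randomized algorithms and for any look-ahead window fixed independently of the system.

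## 1 Introduction

Local generators let a microgrid avoid expensive grid electricity, and co-generation also saves it the cost of heat. Each start is costly, however, and so is each slot in which a generator is kept running. Whether a start pays off depends on inputs that have not yet arrived.

Lu et al. [1] studied this problem with no assumption on the future. Their algorithm CHASE has competitive ratio $\min(3-2\alpha,1/\alpha)$, where $\alpha$ compares the cost of local generation with the highest external price. As the slot length tends to zero, no deterministic algorithm does better. Later work improved the guarantee through randomization [2, 4] and through better use of an exact look-ahead window [3].

An operator often has a different kind of information: a forecast for the whole horizon, together with the distribution of its error. We study the basic version of this setting, in which errors in different slots are independent. The forecast and the error distributions may vary arbitrarily over time. The benchmark is still the offline optimum, which knows the realized inputs. A comparison of this type is called a *prophet inequality*.

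Existing results place the answer between two familiar constants. The randomized algorithm of [4] gives the upper bound 2. Rare demand spikes arriving at a constant rate give the lower bound $e/(e-1)\approx1.582$, as in ski rental [7]. We show that neither bound is tight, and we find the exact value.

### 1.1 Our Contributions

All results concern identical fast-responding generators and independent inputs with known distributions.

1. In Sec. 3.1.3, we construct inputs on which every online algorithm has ratio at least $1/(1-\rho(1-\alpha_o))-\epsilon$. The example begins with a burst of demands that become larger and rarer. A period of sparse spikes follows.

2. In Secs. 3.1.2 and 3.2, we prove that no example is worse. The proof rests on a sharp inequality for the overflow of a finite reservoir (Theorem 1). With the cost parameters of the experiments in [1], the guarantee is about $1.46$, compared with $2.34$ for CHASE on adversarial inputs.

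3. In Sec. 4, we show for one generator that the worst case needs both large demands and time variation. If one slot can save at most a fraction $\lambda$ of the cost of starting and running for a slot, the worst-case ratio is $1+\Theta(\sqrt\lambda)$ as $\lambda\to0$, for fixed $\alpha_o$. If the inputs are identically distributed, the ratio is at most $e/(e-1+\alpha_o)$, up to an additive constant in the cost.

## 2 Problem Formulation

| Notation | Definition |
|---|---|
| $T,\ N$ | Numbers of slots and of generators |
| $L$ | Capacity of a generator |
| $\beta>0$ | Startup cost |
| $c_m\ge0$ | Cost of keeping a generator on for one slot |
| $c_o\ge0$ | Cost per unit of generated electricity |
| $\eta,\ c_g$ | Heat recovered per unit of electricity; price of external heat |
| $a(t),\ h(t)$ | Net electricity demand and heat demand, both nonnegative |
| $p(t)$ | Grid price, in $[0,P_{\max}]$ |
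| $\sigma(t)$ | The input $(a(t),h(t),p(t))$ |

### 2.1 Model

**Generators.** We use the fast-responding model of [1], which has no ramping limits and no minimum on/off periods. Generator $n$ has state $y_n(t)\in\{0,1\}$, with $y_n(0)=0$. The total output satisfies $0\le u(t)\le L\sum_ny_n(t)$. Slot $t$ costs

$$c_ou(t)+p(t)[a(t)-u(t)]^++c_g[h(t)-\eta u(t)]^++\sum_n\big(c_my_n(t)+\beta[y_n(t)-y_n(t-1)]^+\big).$$

Let $P=P_{\max}+\eta c_g$. As in [1], we assume $c_o\ge\eta c_g$ and $c_o+c_m/L<P$. Define

$$\alpha_o=\frac{c_o}{P},\qquad \alpha=\frac{c_o+c_m/L}{P}.$$

The parameter used in [1] is $\alpha$. Our results are stated in terms of $\alpha_o\le\alpha$.

**Inputs.** The vectors $\sigma(1),\dots,\sigma(T)$ are independent and have finite means. Their distributions are known in advance. The three components of one vector may be arbitrarily correlated.

### 2.2 Problem Definition

An online algorithm chooses its action in slot $t$ after seeing $\sigma(1),\dots,\sigma(t)$. With look-ahead $\omega$, it also sees the next $\omega$ inputs. Let $\mathrm{OPT}$ be the minimum cost for the realized input. An algorithm $\mathcal A$ has *ratio* at most $c$ if

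$$\mathbb E\,\mathrm{Cost}(\mathcal A)\le c\cdot\mathbb E\,\mathrm{OPT}.$$

We seek the smallest $c$ that can be achieved for all systems with a given $\alpha_o$, all horizons and all input distributions.

The answer involves the following constants. Put $\kappa=e^{-\gamma}=0.56145\ldots$ and

$$I(s)=1-e^{-s}+\kappa\left(1-\tfrac12(1+s)^2e^{-s}\right),\qquad \rho=\max_{0\le s\le1}\frac{I(s)}{1+s}.$$

The derivative $I'(s)=e^{-s}\big(1-\kappa(1-s^2)/2\big)$ is strictly decreasing on $[0,1]$. Hence $(1+s)I'(s)-I(s)$ is strictly decreasing too. Its values at $0.86$ and $0.87$ are about $0.0022$ and $-0.0013$. The maximizer $\tau$ is therefore unique, and

$$0.86<\tau<0.87,\qquad 0.39<\rho=I'(\tau)<0.393.\tag{1}$$

## 3 General Independent Inputs

### 3.1 Single Generator Case

Let $\psi_t(y)$ be the least cost of slot $t$ in state $y$, excluding the startup cost. Define

$$\varphi_t=\psi_t(1)-c_m,\qquad D_t=\psi_t(0)-\varphi_t\ge0,\qquad K=\beta+c_m.$$

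Every schedule pays $\varphi_t$. In addition, it pays $D_t$ if the generator is off and $c_m$ if it is on. We call $D_t$ the *saving* in slot $t$.

If $u$ is the best output in the on state, then $\varphi_t\ge c_ou$ and $D_t\le(P-c_o)u$. Writing $\Phi=\sum_t\mathbb E\varphi_t$, we obtain

$$\alpha_o\sum_t\mathbb ED_t\le(1-\alpha_o)\Phi.\tag{2}$$

#### 3.1.1 Offline Optimal Solution

CHASE accumulates the differences $D_t-c_m$ and clips the sum to an interval of length $\beta$. We use the same recursion backward in time. Let $\operatorname{clip}(x)=\min\{\beta,\max\{0,x\}\}$ and

$$Z_{T+1}=0,\qquad Z_t=\operatorname{clip}(Z_{t+1}+D_t-c_m).$$

**Lemma 1.** $\mathrm{OPT}=\sum_t\big(\varphi_t+\min\{D_t,K-Z_{t+1}\}\big)$.

*Proof.* Let $U_t(y)$ be the least cost of slots $t,\dots,T$ given $y(t-1)=y$. Suppose that $U_{t+1}(0)-U_{t+1}(1)=Z_{t+1}$. Comparing the two choices in slot $t$ gives

$$\begin{aligned}U_t(0)&=U_{t+1}(0)+\varphi_t+\min\{D_t,K-Z_{t+1}\},\\ U_t(1)&=U_{t+1}(0)+\varphi_t+\min\{D_t,c_m-Z_{t+1}\}.\end{aligned}$$

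The difference is $Z_t$. Now sum the first identity over $t$. ∎

#### 3.1.2 The Online Algorithm

Stochastic dynamic programming gives a threshold rule of the same form as CHASE. We call it ECHASE, since it replaces the clipped sum by its expectation at each step.

> **Algorithm 1: ECHASE**
>
> In advance, set $z_{T+1}=0$ and $z_t=\mathbb E\operatorname{clip}(z_{t+1}+D_t-c_m)$. In slot $t$:
> 1. If $z_{t+1}+D_t-c_m\le0$, set $y(t)=0$.
> 2. If $z_{t+1}+D_t-c_m\ge\beta$, set $y(t)=1$.
> 3. Otherwise, set $y(t)=y(t-1)$.
> 4. Use the cheapest output for the chosen state.

**Lemma 2.** *ECHASE has the least expected cost among online algorithms without look-ahead. This cost is $\Phi+\sum_t\mathbb E\min\{D_t,K-z_{t+1}\}$.*

*Proof.* By independence, the optimal expected cost of slots $t,\dots,T$ depends on the past only through $y(t-1)$. It satisfies the two identities in the proof of Lemma 1, with $z$ in place of $Z$ and expectations on the right. ECHASE chooses a minimizing action in each identity. ∎

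To compare the two costs, consider a **reservoir** of capacity 1. It undergoes a fixed finite sequence of operations. A *drain* removes a deterministic amount $d\ge0$, or the whole content if that is less. A *pour* offers a random amount $D\ge0$, independent of the other pours. Whatever does not fit is spilled.

We track the actual headroom $R$ and a deterministic *nominal headroom* $b$. Both start at 1.

| Operation | Actual headroom | Nominal headroom |
|---|---|---|
| Drain $d$ | $R\leftarrow\min\{1,R+d\}$ | $b\leftarrow\min\{1,b+d\}$ |
| Pour $D$ | $R\leftarrow(R-D)^+$ | $b\leftarrow\mathbb E(b-D)^+$ |

With headrooms taken just before each pour, the *actual intake* and the *nominal intake* are

$$Q=\sum_{\text{pours}}\mathbb E\min\{D,R\},\qquad M=\sum_{\text{pours}}\mathbb E\min\{D,b\}.$$

**Theorem 1.** *For every such sequence of operations, $Q\ge(1-\rho)M$.*

*Proof.* See Appendices A and B. ∎

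**Theorem 2.** *For one generator and independent inputs, the ratio of ECHASE is at most*

$$\frac1{1-\rho(1-\alpha_o)}\le\frac1{1-\rho}=1.642\ldots$$

*Proof.* Scale costs so that $K=1$. For $t=T,T-1,\dots,1$, pour $D_t$ and then drain $c_m$. Since

$$\operatorname{clip}(x+D_t-c_m)=\big(\min\{x+D_t,1\}-c_m\big)^+,$$

the actual content after these two operations is $Z_t$. By Lemma 1, $\mathbb E\,\mathrm{OPT}=\Phi+Q$.

The nominal content $\zeta_t=1-b$ at the same moment satisfies

$$\zeta_t=\big(\mathbb E\min\{\zeta_{t+1}+D_t,1\}-c_m\big)^+.$$

Jensen's inequality and backward induction give $z_t\ge\zeta_t$. By Lemma 2, ECHASE costs at most $\Phi+M$ in expectation.

Finally, $M\le\sum_t\mathbb ED_t$, so (2) gives $M\le(1-\alpha_o)(\Phi+M)$. By Theorem 1,

$$\Phi+Q\ge\Phi+M-\rho M\ge\big(1-\rho(1-\alpha_o)\big)(\Phi+M).\qquad∎$$

#### 3.1.3 A Matching Lower Bound

**Theorem 3.** *Fix $\alpha_o\in[0,1)$, a window $\omega\ge0$ and $\epsilon>0$. There is a single-generator system with this $\alpha_o$, with $\alpha<\alpha_o+\epsilon$, and with a constant price and independent demands, on which every randomized online algorithm with look-ahead $\omega$ satisfies*

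$$\mathbb E\,\mathrm{Cost}(\mathcal A)\ge\left(\frac1{1-\rho(1-\alpha_o)}-\epsilon\right)\mathbb E\,\mathrm{OPT}.$$

*Proof.* See Appendix C. ∎

The example has $\beta=1$ and $c_m=n^{-3}$ for a large integer $n$. It has two stages.

- **Burst.** For $i=1,\dots,n$, the saving in slot $in$ is $i/n$ with probability $1/i$.
- **Spikes.** For $j=1,\dots,\lfloor\tau n\rfloor$, the saving in slot $(j+1)n^2$ is 1 with probability $1/n$.

All other savings are zero.

**Remark.** Take $\alpha_o=0$. In the limit, an online algorithm must pay 1 for the burst and $\tau$ for the spikes. The burst alone gives ratio $1/(1-\kappa/2)\approx1.39$, a constant that also appears in [9]. Spikes alone, continued indefinitely, give $e/(e-1)$. The combination is harder than either stage because the offline solution can share one start between them. It does so when it knows that an early spike is coming.

### 3.2 Multiple Generator Case

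Following [1], slice the demands into layers $n=1,\dots,N$:

$$a^n(t)=\min\{L,[a(t)-(n-1)L]^+\},\qquad h^n(t)=\min\{\eta L,[h(t)-(n-1)\eta L]^+\}.$$

Generator $n$ runs ECHASE on $(a^n,h^n,p)$. Demand above the last layer is bought externally.

**Theorem 4.** *For every $N\ge1$ and $\alpha_o\in[0,1)$, the best ratio achievable for all systems with these parameters and all independent inputs is exactly $1/(1-\rho(1-\alpha_o))$. Layered ECHASE achieves it.*

*Proof.* Theorem 5 of [1] states that, for every input, $\mathrm{OPT}$ equals the sum of the single-generator optima of the layers plus the external cost of the remaining demand. Each layer's inputs are independent across slots. Applying Theorem 2 to each layer and summing gives the upper bound.

In the example of Theorem 3, the demand never exceeds $L$ and there is no heat demand. One generator with state $\max_ny_n(t)$ can then imitate any $N$-generator schedule online at no greater cost. The lower bound therefore holds for every $N$. ∎

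## 4 Two Special Cases

This section concerns one generator and independent inputs, without look-ahead.

**Small savings per slot.** Let $\lambda=L(P-c_o)/K$, so that $D_t\le\lambda K$. Shortening the slots reduces the energy $L$ available per slot and leaves $\beta$ unchanged. It therefore sends $\lambda$ to zero.

**Theorem 5.** *If $\lambda<1/2$, the ratio of ECHASE is at most $1/\big(1-(1-\alpha_o)\sqrt{2\lambda}\big)$. Conversely, for each $\alpha_o\in[0,1)$ there is $c>0$ such that, for every sufficiently small $\lambda$, some system and input distribution force ratio at least $1+c\sqrt\lambda$.*

*Proof.* See Appendix D. ∎

**Remark.** The adversarial lower bound of [1] is reached as the slots become short. With independent inputs, the ratio tends to 1 in that limit.

**Identical distributions.** Without time variation, $\rho$ can be replaced by $1/e$ in the long run.

**Theorem 6.** *If the inputs are also identically distributed, then*

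$$\mathbb E\,\mathrm{Cost}(\mathrm{ECHASE})\le\frac e{e-1+\alpha_o}\,\mathbb E\,\mathrm{OPT}+K.$$

*Proof.* See Appendix E. ∎

## 5 Related Work

The model, the clipped recursion and the layering are due to Lu et al. [1]. Hajiesmaili et al. [2] study randomization and interval forecasts for this model. Menati, Chau and Chen [3] give improved upper and lower bounds with exact look-ahead. Albers and Quedenfeld [4], building on Bansal et al. [5], give a 2-competitive randomized algorithm for data center right-sizing, which contains the single-generator problem. Zhai, Chau and Chen [6] study the related problem of switching energy plans. None of these guarantees uses an input distribution.

The constant $e/(e-1)$ for ski rental is due to Karlin et al. [7]. Its discounted form, which appears in Theorem 6, is familiar from the Bahncard problem [8].

Stochastic unit commitment [10] optimizes against a given distribution. The gap between its value and the expected offline optimum is the expected value of perfect information [11]. For our model, Theorem 4 says that perfect information saves at most a fraction $\rho(1-\alpha_o)$ of the optimal online cost, and that this is sharp. Chen et al. [12] study stochastic prediction errors in convex problems with switching costs.

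Prophet inequalities originate with Krengel and Sucheston [13]; see [14] for cost minimization. The closest construction to ours is in [9]. It uses the same Bernoulli sums as our burst to prove the lower bound $1/(1-\kappa/2)$ for the prize-collecting traveling salesman problem. Our problem also has a running cost, so a start loses its value over time and the decision recurs. The upper bound must therefore control every interleaving of demands and idle periods. This is the role of the potential function in Appendix A.

Several tools are classical. The reduction to two-point distributions is the balayage method of Hill and Kertz [15]. The reservoir is a finite dam in the sense of Moran [16]. The square-root loss in Theorem 5 parallels that of multi-unit prophet inequalities [17].

## 6 Conclusion

For identical fast-responding generators and independent inputs with known distributions, the optimal worst-case ratio is $1/(1-\rho(1-\alpha_o))$. Its largest value is $1.642\ldots$.

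Two questions remain. First, our lower bound approaches $1/(1-\rho(1-\alpha))$, but the upper bound is proved only with $\alpha_o$ in place of $\alpha$. We do not know whether it holds with $\alpha$. Second, wind forecast errors are correlated in practice, and our upper bound uses independence throughout. It would be useful to know how the ratio grows with the range of dependence.

## Appendix A: Proof of Theorem 1

For $0\le b'\le b$, let $S(b',b)$ be the sum of the points of a Poisson process with intensity $dx/x$ on $(b',b]$. Its mean is $b-b'$. For $b>0$, it is zero with probability $b'/b$. By scaling, $S(0,b)$ has the law of $bS$, where $S=S(0,1)$.

We use one known fact [18, Ch. 4]: $S$ has the Dickman distribution, whose density is $\kappa$ on $[0,1]$ and $\kappa(1-\ln x)$ on $[1,2]$. In particular, $H(r)=\mathbb E(S-r)^+$ satisfies

$$H(r)=1-r+\kappa r^2/2\qquad(0\le r\le1).\tag{3}$$

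### Step 1: Simplifying the operations

**Lemma 3.** *For fixed values of all pours and drains, the total amount accepted by the reservoir is nondecreasing in each drain. It is nondecreasing and concave in each pour.*

*Proof.* Let $f(r)$ be the amount accepted during a suffix of the operations, starting from headroom $r$. We show by backward induction that $f$ is concave, nondecreasing and 1-Lipschitz. Prepending a drain gives $f(\min\{1,r+d\})$. Prepending a pour gives

$$\min\{D,r\}+f\big((r-D)^+\big)=\max_{0\le v\le\min\{D,r\}}\{v+f(r-v)\}.$$

Both expressions keep the three properties in $r$. The first is nondecreasing in $d$. The second is nondecreasing and concave in $D$. ∎

We make three changes. Each preserves the path of $b$, and hence $M$. By Lemma 3 and independence, none increases $Q$.

1. Replace each drain $d$ by $\min\{d,1-b\}$, and each pour $D$ by $\min\{D,b\}$.
2. Replace each pour by a $\{0,b\}$-valued pour with the same mean. A pour that takes the nominal headroom from $b$ to $b'<b$ now equals $b$ with probability $1-b'/b$.
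3. Replace that pour by an independent copy of $S(b',b)$, and continue to move the nominal headroom from $b$ to $b'$. We call this operation a *fill*.

For the third change, note that $S(b',b)$ is nonzero with probability $1-b'/b$, and its conditional mean on that event is $b$. Jensen's inequality therefore applies.

The mean total amount poured is now $M$. It remains to prove that the expected total spill is at most $\rho M$.

### Step 2: The potential function

For $s\in[0,1]$ and $x\le1$, define

$$w_s(x)=\begin{cases}1,&x\le0,\\ e^{-x},&0<x\le s,\\ \kappa e^{-s}(1+s-x),&s<x\le1,\end{cases}\qquad W_s(x)=\int_0^xw_s(v)\,dv.$$

The function $W_s$ is concave and 1-Lipschitz. Put

$$J_s(x)=x-W_s(x),\qquad m_s=W_s(1),\qquad C_s=I(s)-\rho(1+s).$$

Then $J_s\ge0$, and $J_s(x)=0$ for $x\le0$. Integration and the definition of $\rho$ give

$$1-m_s=I'(s),\qquad C_s\le0=C_\tau.\tag{4}$$

For actual headroom $r$ and nominal headroom $b$, define

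$$A(r,b)=\mathbb E(bS-r)^+-\rho b,\qquad B_s(r,b)=C_s+J_s(b-r).$$

For intuition, each function is the expected spill minus $\rho$ times the expected amount poured, under one continuation. For $A$, the continuation fills to $b=0$ at once. For $B_s$, it drains to $b=1$, drains a further amount $s$ while unit pours arrive at rate 1, and then fills to $b=0$. The proof uses only the formulas.

The value $w_s(x)$ is nondecreasing in $s$. Indeed, for $s<x$ its derivative in $s$ is $\kappa e^{-s}(x-s)$, and at $s=x$ it jumps upward. Together with (4), this gives

$$B_s\le B_\tau\qquad(\tau\le s\le1).\tag{5}$$

The potential depends on $b$ and on the law of $R$:

$$\Psi=\max\Big\{\mathbb EA(R,b),\ \max_{0\le s\le\tau}\mathbb EB_s(R,b)\Big\}.$$

It is nonnegative because $B_\tau\ge0$. Initially it is zero, since $A(1,1)=\kappa/2-\rho<0$ and $B_s(1,1)=C_s$.

Write $\Psi'$ for the potential after an operation. We will show that a drain has $\Psi'\le\Psi$, and that a fill from $b$ to $b'$ has

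$$\mathbb E[\text{spill}]-\rho(b-b')+\Psi'\le\Psi.\tag{6}$$

Summing over the operations then proves the theorem.

### Step 3: Drains

Let $0\le d\le1-b$. If $r+d\le1$, the difference $b-r$ is unchanged. Otherwise it is nonpositive both before and after the drain. Thus every $B_s$ is unchanged.

The function $A$ is jointly convex and is nonincreasing in $r$. Hence

$$d\mapsto\mathbb EA(\min\{1,R+d\},b+d)$$

is convex on $[0,1-b]$. At $d=0$ it equals $\mathbb EA(R,b)$. By (3), $A(r,1)=B_0(r,1)$ for $r\in[0,1]$, so at $d=1-b$ it equals $\mathbb EB_0(R,b)$. Both values are at most $\Psi$. Therefore $\Psi'\le\Psi$.

### Step 4: Fills

We need the following inequality, which is proved in Appendix B. Define

$$G_{s,b}(x)=m_s-W_s(x^+)-\frac{W_s(\min\{b,b+x\})-W_s(x)}b.$$

**Lemma 4.** *For every $s\in[0,\tau]$ and $b\in(0,1)$, there is $\nu\ge0$ such that*

$$G_{s,b}(b-r)\le\nu\big(A(r,b)-B_s(r,b)\big)\qquad\text{for all }r\in[0,1].$$

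Carry out the fill gradually, revealing the Poisson points in decreasing order. For $c\in[b',b]$, let

$$R_c=(R-S(c,b))^+,\qquad \Gamma(c)=\mathbb E(S(c,b)-R)^+-\rho(b-c),$$

$$f(c)=\Gamma(c)+\max_{0\le s\le\tau}\mathbb EB_s(R_c,c).$$

A fill from $b$ to $c$ followed by a fill from $c$ to 0 is a fill from $b$ to 0. Hence

$$\Gamma(c)+\mathbb EA(R_c,c)=\mathbb EA(R,b)=:\bar A\qquad\text{for all }c.\tag{7}$$

The left side of (6) is $\max\{\bar A,f(b')\}$, and the right side is $\max\{\bar A,f(b)\}$. If $b'=0$, then $f(0)=\Gamma(0)=\bar A$ and (6) holds. Assume from now on that $b'>0$.

Fix $c\in[b',b)$, and let $s$ attain the maximum in $f(c)$. Consider the part of the fill from $c+\epsilon$ to $c$. Condition on $R_{c+\epsilon}=r$ and put $x=c-r$. All error terms below are uniform in $r$.

With probability $\epsilon/c+O(\epsilon^2)$, this part has exactly one point, of size $c+O(\epsilon)$. Up to $O(\epsilon)$, that point spills $x^+$ and changes $x$ to $\min\{c,c+x\}$. The event of two or more points contributes $O(\epsilon^2)$. Since $x^++\min\{c,c+x\}-x=c$, we get

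$$\begin{aligned}&\mathbb E\big[\text{spill}-\rho\epsilon+B_s(R_c,c)\mid R_{c+\epsilon}=r\big]\\&\qquad=B_s(r,c)+\epsilon\left(1-\rho-\frac{W_s(\min\{c,c+x\})-W_s(x)}c\right)+O(\epsilon^2).\end{aligned}\tag{8}$$

For $x\ge0$, the definition of $w_s$ gives $W_{s+\epsilon}(x+\epsilon)=1-e^{-\epsilon}+e^{-\epsilon}W_s(x)$. For $x<0$, we have $0\le J_{s+\epsilon}(x+\epsilon)\le\epsilon^2/2$. In both cases, (4) gives

$$B_{s+\epsilon}(r,c+\epsilon)=B_s(r,c)+\epsilon\big(1-\rho-m_s+W_s(x^+)\big)+O(\epsilon^2).\tag{9}$$

Subtracting (9) from (8) leaves $\epsilon G_{s,c}(x)+O(\epsilon^2)$. Now take expectations, using (5) if $s+\epsilon>\tau$. The function $G_{s,c}$ is Lipschitz and $\mathbb E|R_{c+\epsilon}-R_c|\le\epsilon$, so

$$f(c)\le f(c+\epsilon)+\epsilon\,\mathbb EG_{s,c}(c-R_c)+O(\epsilon^2).$$

By Lemma 4 and (7),

$$\liminf_{\epsilon\downarrow0}\frac{f(c+\epsilon)-f(c)}\epsilon\ge\nu\big(f(c)-\bar A\big).$$

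The function $f$ is continuous, so it is nondecreasing on every interval on which it exceeds $\bar A$. If $f(b')>\bar A$, it therefore stays above $\bar A$ on $[b',b]$, and $f(b')\le f(b)$. This proves (6), and with it Theorem 1. ∎

## Appendix B: Proof of Lemma 4

Fix $s$ and $b$, and drop the subscripts. Put $x=b-r$ and $F(x)=A(r,b)-B_s(r,b)$. Define

$$\mu=\frac{W(b)}b,\qquad \chi=\frac{\mu-m}{1-b},\qquad k=\begin{cases}1+b/2,&b\le s,\\3/2,&b>s.\end{cases}$$

We prove that $G\le\nu F$ with $\nu=k(1-b)/b$.

### Step 1: Reduction to three inequalities

First let $x=b(1-v)$ with $v\in[0,1]$. By (3),

$$F(x)=W(x)+\tfrac12\kappa bv^2-\rho b-C,\qquad G(x)=\frac{1-b}b\big(W(x)-b\chi\big).$$

So for $x\ge0$ the claim is equivalent to

$$b\chi+(k-1)W(b(1-v))+\tfrac12k\kappa bv^2\ge k(\rho b+C).\tag{10}$$

Next let $x=-bv$ with $v>0$. The density of $S$ at $y\in[1,2]$ is at least $\kappa(2-y)$. Integrating twice gives, for $v\le1$,

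$$H(1+v)\ge\kappa/2-(1-\kappa)v+\kappa(v^2/2-v^3/6).$$

The right side is convex on $[0,1]$, and its tangent at $v=1/2$ is at least $0.233-0.228v$. Thus $H(1+v)\ge0.22(1-\bar v)$ for all $v>0$, where $\bar v=\min\{v,1\}$. Since $C\le0$,

$$F(x)\ge bH(1+v)-\rho b\ge-b\big[\bar v\rho+(1-\bar v)(\rho-0.22)\big].$$

By concavity of $W$, and because $W(y)=y$ for $y\le0$,

$$G(x)=m-v-\frac{W(b(1-v))}b\le-\bar v(1-m)-(1-\bar v)(1-b)\chi.$$

By (1), $k(\rho-0.22)<0.26$. So for $x<0$ it suffices to show

$$1-m\ge k(1-b)\rho\qquad\text{and}\qquad\chi\ge0.26.\tag{11}$$

### Step 2: The case $b\le s$

Here $\mu=(1-e^{-b})/b$ and $b<0.87$. We have $1-m=I'(s)\ge\rho$ and $k(1-b)\le1$. This gives the first part of (11).

The alternating series gives $\mu\ge1-b/2+b^2/6-b^3/24$. Hence

$$\mu-m\ge(1-b)\big(\rho-b/8+b^2/24\big)+(\rho-3/8)b.$$

Using $\rho-3/8>0.015$ and $1/(1-b)\ge1+b$, we get

$$\chi\ge\rho-0.11b+0.056b^2.\tag{12}$$

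This gives the second part of (11).

For (10), use $C\le0$ and $W(b(1-v))\ge(1-v)b\mu$. Divide by $b$ and minimize the resulting quadratic over all real $v$. It suffices to show

$$\chi+\frac{b\mu}2-\frac{b^2\mu^2}{8k\kappa}\ge\rho+\frac{\rho b}2.$$

The inequality $\tanh(b/2)\le b/2$ gives $\mu\le1/k$. Also $b/k^3\le8/27$. Therefore $b\mu^2/(8k\kappa)\le1/(27\kappa)<0.066$. By (12) and $\mu\ge1-b/2+b^2/8$, it now suffices to show

$$0.324-0.194b+b^2/16\ge\rho/2.$$

The left side decreases on $[0,1]$ and exceeds $0.2$ at $b=0.87$. The right side is below $0.2$.

### Step 3: The case $b>s$

Put $q=e^{-s}$, $d=1-q$ and $\ell=d-\kappa q(s+s^2/2)$. Since $d\ge q(s+s^2/2)$, we have $\ell\ge(1-\kappa)d\ge0$. For $x\in[s,1]$,

$$W(x)=\ell+\kappa q\big((1+s)x-x^2/2\big).$$

It follows that

$$\chi=\frac\ell b+\frac{\kappa q}2\ge(1-\kappa)d+\frac{\kappa q}2\ge\frac\kappa2>0.26.$$

Moreover,

$$1-m=I'(s)\ge(1-s)(1-\kappa/2)\ge\tfrac32(1-b)\rho.$$

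This proves (11).

Now consider $W(x)-\kappa q\big((1+s)x-x^2/2\big)$ on $[0,b]$. Its derivative is positive and decreasing on $(0,s)$, and is zero afterward. So the function is concave. It equals 0 at $x=0$ and $\ell$ at $x=b$. At $x=b(1-v)$ it is therefore at least $(1-v)\ell$.

Consequently, twice the difference between the two sides of (10) is at least

$$(3-v)\ell+\kappa q\left(b+(1+s)b(1-v)-\tfrac12b^2(1-v)^2\right)+\tfrac32\kappa bv^2-3\rho b-3C.$$

For fixed $s$ and $v$, this is a concave polynomial in $b$. It suffices to check that it is nonnegative at $b=0$ and at $b=1$.

At $b=0$ it equals $(3-v)\ell-3C\ge0$. At $b=1$, substituting $I(s)=\ell+\kappa-\kappa q/2$ turns it into

$$(3\rho+\kappa q)s-3\kappa d-(\ell+\kappa qs)v+\tfrac12\kappa(3-q)v^2.$$

We have $\ell+\kappa qs\le d$ and $3-q\ge2$, so the terms in $v$ sum to at least $-d^2/(4\kappa)$. Also $s=-\ln(1-d)\ge d+d^2/2+d^3/3$. Using $\rho>0.39$ and $0.5614<\kappa<0.5615$, the expression is at least

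$$(1.7314-0.5615d)\left(d+\tfrac12d^2+\tfrac13d^3\right)-1.6845d-0.4454d^2.$$

Since $s<0.87$, we have $d<0.6$. Expanding then gives the lower bound

$$d\,(0.046-0.142d+0.18d^2).$$

The quadratic factor has negative discriminant, so it is positive. This proves (10). ∎

## Appendix C: Proof of Theorem 3

Take $\eta=0$, $h(t)=0$, $p(t)=P_{\max}=1$, $c_o=\alpha_o$, $L=1/(1-\alpha_o)$, $\beta=1$ and $c_m=n^{-3}$, with $n>\max\{\omega,1\}$. Then $\alpha\le\alpha_o+n^{-3}$.

The demand $a(t)=LD_t$ realizes any saving $D_t\in[0,1]$, with $\varphi_t=\alpha_oD_t/(1-\alpha_o)$. Use the savings described in Sec. 3.1.3. Each of the $n+\lfloor\tau n\rfloor$ designated slots has mean saving $1/n$, so

$$\Phi\to\frac{\alpha_o}{1-\alpha_o}(1+\tau)\qquad(n\to\infty).$$

In Steps 1 and 2, costs exclude the common terms $\varphi_t$.

### Step 1: The online cost

Split the burst into $n$ blocks of $n$ slots. Let $X_i$ be the cost of block $i$. Let $\pi_i$ be the probability that $y(in)=0$, and put $v_i=1-i/n$.

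Since $\omega<n$, the state $y((i-1)n)$ is independent of $D_{in}$. If that state is off, the algorithm either starts the generator in block $i$, or stays off and pays $D_{in}$. In that event,

$$X_i+v_i\mathbf 1\{y(in)=0\}\ge\min\{1,D_{in}+v_i\}=D_{in}+v_i.$$

The right side has mean $v_{i-1}$. Hence $\mathbb EX_i+v_i\pi_i\ge v_{i-1}\pi_{i-1}$. Summing over $i$, the burst costs at least $v_0\pi_0=1$ in expectation.

Split the second stage into blocks of $n^2$ slots, each ending with a possible spike. The event that the generator is off somewhere in the first $n^2-n$ slots of a block is independent of that block's spike. On this event, a spike forces a cost of at least 1 within the block, so the conditional expected cost is at least $1/n$. On the complementary event, the running cost is at least $(n^2-n)n^{-3}$.

Each block thus costs at least $(1-1/n)/n$ in expectation. The total expected online cost is at least $1+\tau-o(1)$.

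### Step 2: The offline cost

Let $S_n$ be the total saving in the burst. For $\theta\ge0$,

$$\mathbb Ee^{-\theta S_n}=\prod_{i=1}^n\left(1-\frac{1-e^{-\theta i/n}}i\right)\to\exp\left(-\int_0^1\frac{1-e^{-\theta x}}x\,dx\right).$$

So $S_n$ converges in law to $S$. Running throughout the burst costs only $1/n$.

Place the $j$th possible spike at position $j/n$, so that distance equals running cost. The spikes converge in law to a Poisson process of rate 1 on $[0,\tau]$, independent of $S$. The costs below are bounded, so their expectations converge as well.

If there is no spike, the offline schedule either stays off or runs through the burst. Its limiting cost is $\min\{S,1\}$, which has mean $1-\kappa/2$.

Otherwise, let $\xi$ and $\xi'$ be the positions of the first and last spikes. The schedule starts once, either before the burst or at $\xi$, and runs until $\xi'$. Its limiting cost is

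$$1+(\xi'-\xi)+\min\{\xi,S\}=1+\xi'-(\xi-S)^+.$$

We have $\mathbb E[\xi';\text{ a spike occurs}]=\tau-1+e^{-\tau}$, and $\mathbb E(x-S)^+=\kappa x^2/2$ for $x\in[0,1]$. The limiting expected cost of this schedule is therefore

$$e^{-\tau}\left(1-\frac\kappa2\right)+\tau-\int_0^\tau\frac{\kappa x^2}2e^{-x}\,dx=1+\tau-I(\tau)=(1-\rho)(1+\tau).$$

### Step 3: The ratio

Add $\Phi$ to both costs. In the limit, the ratio is at least

$$\frac{\alpha_o/(1-\alpha_o)+1}{\alpha_o/(1-\alpha_o)+1-\rho}=\frac1{1-\rho(1-\alpha_o)}.$$

Taking $n$ large enough completes the proof. ∎

## Appendix D: Proof of Theorem 5

**Upper bound.** By the proof of Theorem 2, it suffices to show that $Q\ge(1-\sqrt{2\lambda})M$ when every pour is at most $\lambda$.

Make the first change of Appendix A, Step 1, so that $M=\sum\mathbb ED$. Let $\theta=\sqrt{\lambda/2}$. In the actual reservoir only, multiply every pour and every drain by $1-\theta$. By Lemma 3, this does not increase $Q$. Define

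$$X=(1-R)-(1-\theta)(1-b),$$

which starts at zero.

A drain leaves $X$ unchanged unless it empties the reservoir, in which case $X\le0$ afterward. So a drain does not increase $X^+$.

A pour with spill $Y$ changes $X$ to $X'=X+(1-\theta)(D-\mathbb ED)-Y$. If $Y>0$, the reservoir is full and $X'\ge\theta$. In all cases,

$$\big((X')^+\big)^2+2\theta Y\le\big(X^++(1-\theta)(D-\mathbb ED)\big)^2.$$

Take expectations, use independence and $\operatorname{Var}D\le\lambda\,\mathbb ED$, and sum over the operations. The expected total spill is at most $\lambda M/(2\theta)$. Hence

$$Q\ge\left(1-\theta-\frac\lambda{2\theta}\right)M=(1-\sqrt{2\lambda})M.$$

**Lower bound.** Use the prices of Appendix C, with $\beta=1$, $c_m=0$ and $L=\lambda/(1-\alpha_o)$. Put $n=\lceil2/\lambda\rceil$ and $T=n-1$. Let each $D_t$ be $0$ or $2/n$ with equal probability.

No clipping occurs in the recursion for $z_t$. By Lemma 2, the best online cost is $\Phi+1-1/n\le1/(1-\alpha_o)$. The expected offline cost is $\Phi+\mathbb E\min\{1,\sum_tD_t\}$. By the central limit theorem, the difference is

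$$\mathbb E\Big(\sum_tD_t-1\Big)^+=\frac{1+o(1)}{\sqrt{2\pi n}},$$

which is of order $\sqrt\lambda$. ∎

## Appendix E: Proof of Theorem 6

Scale costs so that $K=1$, and use the reservoir from the proof of Theorem 2. Put

$$q=\min\big\{c_m,\ \mathbb E\min\{D_1,1\}\big\}.$$

The nominal intake is at most $T\,\mathbb E\min\{D_1,1\}$. It is also at most the total drain plus the capacity. Thus $M\le Tq+1$, and ECHASE costs at most $\Phi+Tq+1$ in expectation. If $q=0$, we are done.

Otherwise, by Lemma 3, $Q$ does not increase if we replace each pour by a unit pour with probability $q$ and each drain by $q$. The headroom before a pour is then stochastically at least $\min\{1,qY\}$, where $Y$ is geometric on $\{1,2,\dots\}$ with mean $1/q$.

The sum $X$ of $Y$ independent exponential variables of mean $q$ is exponential with mean 1, and $\mathbb E[X\mid Y]=qY$. By Jensen's inequality,

$$\mathbb E\min\{1,qY\}\ge\mathbb E\min\{1,X\}=1-1/e.$$

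So $Q\ge(1-1/e)Tq$. By (2), $Tq\le(1-\alpha_o)(\Phi+Tq)$. Therefore

$$\mathbb E\,\mathrm{OPT}=\Phi+Q\ge\left(1-\frac{1-\alpha_o}e\right)(\Phi+Tq),$$

which gives the claim. ∎
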